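# The Regret Exponents of Safe Reach-Avoid Learning with Stationary Policies: 1/2, 3/4, 5/6, …, 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study episodic learning in a finite Markov decision process with a reach-avoid constraint. The process may recover from unsafe states, and the stationary policy deployed in each episode must be safe. Mazumdar, Wisniewski and Bujorianu state $\tilde{\mathcal O}(\sqrt K)$ regret bounds for this problem. We first show that no sublinear worst-case bound exists, even with five states and a baseline of zero risk. We then determine the optimal order of regret on every instance where $\sqrt K$ is unattainable. It is $\Theta(K^{1-1/(2m)})$, where $m$ is the least number of states at which an optimal policy must be perturbed to become strictly safe. Every value of $m$ occurs, and a single algorithm attains all these rates without knowing $m$. Menger's theorem explains why no intermediate exponent occurs.

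**Keywords:** Safe reinforcement learning, reach-avoid constraints, stationary policies, regret lower bounds.

## 1 Introduction

A learner that must remain safe cannot operate exactly at the safety limit. After $K$ episodes it typically knows the risk of a policy to within $K^{-1/2}$, and it has to back off by that amount. In a standard constrained Markov decision process (CMDP), cost and constraint are linear in the same occupation measure [2]. Backing off by $\epsilon$ then costs $O(\epsilon)$, which leads to regret of order $\sqrt K$.

Mazumdar, Wisniewski and Bujorianu [1] apply this approach to $p$-safety, where the probability of meeting an unsafe set before a goal set must be at most $p$. Their unsafe set is not absorbing. Both of their algorithms, pSRL and ER-pSRL, deploy one stationary policy per episode and are stated to be safe. The stated regret of ER-pSRL is $\tilde{\mathcal O}(|\mathcal X|\sqrt{|\mathcal A|T_{\max}^3K})$. That of pSRL has an extra factor $(p-p^s)^{-1}$, where $p^s$ is the risk of a known baseline.

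We ask what the best possible guarantee is in this model. Recovery changes the answer. The risk depends only on what happens before the first failure, while the cost depends on the whole trajectory. A stationary policy cannot tell whether a failure has occurred, so it also pays for caution on trajectories that have already failed.

***Related literature:***

*Safe learning in CMDPs:* Given a strictly feasible baseline, $\tilde{\mathcal O}(\sqrt K)$ regret is attainable with safety in every episode [3,4,5]. Stradi et al. [5] prove a lower bound of order $\sqrt K$ divided by the Slater margin. Zuo and Stradi [6] determine the joint dependence on that margin and the baseline's margin. These results concern additive constraints, and the exponent of $K$ is always $1/2$.

*Memory in chance-constrained control:* Schmid et al. [7] solve joint chance-constrained problems by adding a bit that records whether a failure has occurred. Stationary policies are also suboptimal in the related planning problems of [8,9]. In our hard examples a deterministic stationary policy is optimal among all policies, so memory is needed only for learning.

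*Geometry and impossibility in safe learning:* The closest idea to ours is the *sharpness* of Hutchinson, Turan and Alizadeh [10]. They bound the regret of a safe bandit algorithm through the effect of shrinking the constraint set. Sridharan and Yoo [11] and Saligrama [12] prove linear regret when safe actions reveal too little information. In our setting, one safe policy estimates the entire reachable model at the parametric rate. A discrete list of possible regret exponents is known in another area, finite partial monitoring [13].

***Our contributions:***

i) We construct a five-state instance on which every safe learner has linear regret (Theorem 1). Hence the safety and regret statements of [1] cannot both hold, for either algorithm.

ii) We prove that backing off by $\epsilon$ costs $\Theta(\epsilon^{1/m})$, where $m$ is a positive integer or infinity, unless it costs nothing (Theorem 2). This is the main structural result.

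iii) We prove instance-wise lower and upper bounds of order $K(\log(1/\delta)/K)^{1/(2m)}$ (Theorems 3 and 4). They match in both $K$ and the confidence parameter $\delta$.

iv) We realize each finite $m\ge1$ with $2m+1$ states and two actions.

Section 2 defines the problem. Section 3 gives the lower bounds, Section 4 the algorithm and Section 5 the examples. Section 6 concludes. The longer proofs are in the Appendix.

## 2 Background and Problem Formulation

The finite state set $\mathcal X$ is partitioned into a living set $H$, an unsafe set $U$ and a goal set $E$. Only $E$ is terminal. The action set $\mathcal A$ is finite, and we write $Z=(H\cup U)\times\mathcal A$ and $d=|Z|$. The cost $c:Z\to[-1,1]$ is known and the kernel $P$ is unknown. Episodes start at $x_0\in H$.

Let $\Pi$ be the compact set of stationary randomized policies, and let $\tau_B$ be the hitting time of a set $B$. The risk and the cost of $\pi\in\Pi$ are
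$$S^P_\pi(x)=\mathbb P^x_\pi[\tau_U<\tau_E],\qquad V^P_\pi(x)=\mathbb E^x_\pi\Big[\sum_{t<\tau_E}c(X_t,A_t)\Big].$$
We omit $x$ when $x=x_0$, and the superscript when it is the true kernel. Let $\xi_\pi(z)$ and $\gamma_\pi(z)$ be the expected numbers of visits to $z\in Z$ before $\tau_E$ and before $\tau_{U\cup E}$, respectively.

Fix $p\in(0,1)$. A policy is *safe* if $S_\pi\le p$ and *strictly safe* if $S_\pi<p$.

***The learning problem:*** Put $V^*(q)=\min\{V_\pi:\pi\in\Pi,\ S_\pi\le q\}$, and let $\Pi^*$ be the set of minimizers for $q=p$. Before episode $k\le K$, the learner selects $\pi_k\in\Pi$ using earlier trajectories and private randomness. Its regret is
$$R(K)=\sum_{k=1}^K\mathcal R_k,\qquad \mathcal R_k=V_{\pi_k}-V^*(p).$$

**Assumption 1.** The learner knows a number $T$ such that $\mathbb E^x_\pi[\tau_E]\le T$ for all $x\in H\cup U$ and $\pi\in\Pi$.

**Assumption 2.** The learner knows $\pi^s\in\Pi$ and $p^s<p$ such that $S_{\pi^s}\le p^s$.

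Assumption 1 allows cycles, unlike the almost sure bound $T_{\max}$ used in [1]. Let $\mathcal P$ be the set of kernels satisfying both assumptions. It is compact, and $S,V,\xi,\gamma$ are continuous rational functions on $\mathcal P\times\Pi$.

**Definition 1 (Safe learner).** A learner is *$\delta$-safe* on a set of kernels if, under each kernel in the set, all of $\pi_1,\dots,\pi_K$ are safe with probability at least $1-\delta$.

As in [1], the requirement concerns the policy actually deployed. Risk is not averaged over a random choice among policies.

**Definition 2 (Coordination number).** The *coordination number* $m$ is the least size of a set $W\subseteq H\cup U$ such that some $\sigma\in\Pi^*$ is a limit of strictly safe policies that agree with $\sigma$ outside $W$. If no such set exists, then $m=\infty$, and we set $1/\infty=0$.

Thus $m=0$ exactly when some optimal policy is strictly safe. If $m\ge1$, every optimal policy has risk exactly $p$.

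**Definition 3 (Noisy policy).** A policy $\sigma$ is *noisy* if, for some $z$ with $\gamma_\sigma(z)>0$, the function $S_\sigma(\cdot)$ is not constant on the support of $P(z,\cdot)$.

## 3 Lower Bounds for $p$-Safe Reinforcement Learning

All our examples are *corridors*. The corridor with parameters $r_1,\dots,r_n\in(0,1]$ has living states $y_1=x_0,\dots,y_n$, unsafe states $\bar y_1,\dots,\bar y_n$ and goal $y_{n+1}$. Its transitions are as follows.

- At $y_i$, the *careful* action costs $1$ and leads to $y_{i+1}$.
- At $y_i$, the *shortcut* costs $0$. It leads to $\bar y_i$ with probability $r_i$, and to the goal otherwise.
- At $\bar y_i$, both actions cost $0$ and lead to $y_{i+1}$.

Every episode lasts at most $T=2n$ steps. The baseline is always careful, and $p^s=0$. If $t_i$ is the probability of the careful action at $y_i$, then
$$S_\pi=\sum_{i=1}^n(1-t_i)\,r_i\prod_{j<i}t_j,\qquad V_\pi=\sum_{i=1}^nt_i\prod_{j<i}\big(t_j+(1-t_j)r_j\big).\tag{1}$$

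**Theorem 1 (Linear regret).** *Let $p=1/2$, $K\ge1$ and $\delta\in(0,1/8]$. Let $P_r$ be the five-state corridor with parameters $(r,1)$. Suppose that, for each $r\in(1/2,3/4)$ and each $k\le K$, the learner's policy $\pi_k$ is safe under $P_r$ with probability at least $1-\delta$. Then, for every $r\in[\frac12-\frac{\delta}{\sqrt{2K}},\frac12]$,*
$$R(K)\ge K/10$$
*with probability at least $1-4\delta$ under $P_r$.*

**Proof.** Let $\mathcal B=\{\pi:t_1<1,\ t_2\le1/2\}$. Since $S^{P_r}_\pi=(1-t_1)r+t_1(1-t_2)$, every policy in $\mathcal B$ is unsafe for every $r>1/2$.

The interaction is a function of the learner's randomness and $K$ independent Bernoulli$(r)$ variables. By Pinsker's inequality, its laws under $P_r$ and $P_{1/2}$ are within total variation distance $|r-\frac12|\sqrt{2K}$. Letting $r\downarrow1/2$ gives $\mathbb P_{1/2}[\pi_k\in\mathcal B]\le\delta$. Hence $\mathbb P_r[\pi_k\in\mathcal B]\le2\delta$ for $r$ in the stated interval. By Markov's inequality, with probability at least $1-4\delta$, at least $K/2$ of the policies lie outside $\mathcal B$.

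For these $r$, always taking the shortcut is safe and costs $0$, so every $\mathcal R_k$ is nonnegative. Outside $\mathcal B$, formula (1) gives $V_\pi\ge r/2\ge1/5$. ∎

**Remark 1.** These instances meet the standing assumptions of [1], with $T_{\max}=4$, every living state treated as a proxy state, and safe actions of zero risk. In [1], safety is asserted with probability $1-2\delta$ and $\tilde{\mathcal O}(\sqrt K)$ regret with probability $1-4\delta$. Theorem 1, applied with $2\delta$, shows that the two assertions are incompatible for $\delta\le1/16$. No other bonus or regularizer can restore both while the deployed policies remain stationary.

For a general instance, define the *price of backing off* by
$$\omega(\epsilon)=V^*(p-\epsilon)-V^*(p),\qquad0<\epsilon\le p-p^s.$$

**Theorem 2 (Price of backing off).** *If $m=0$, then $\omega(\epsilon)=0$ for small $\epsilon$. If $1\le m\le\infty$, then there is a constant $C$, depending on the instance, such that*
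$$C^{-1}\epsilon^{1/m}\le\omega(\epsilon)\le C\epsilon^{1/m}\qquad\text{for all }\epsilon\in(0,p-p^s].$$

The integrality in Theorem 2 is special to Markov chains. For example, minimizing the multilinear function $u_1u_2+u_2u_3+u_1u_3$ on $[0,1]^3$ subject to $u_1u_2u_3\ge\epsilon$ gives $3\epsilon^{2/3}$. In an MDP, the leading monomials correspond to paths in a directed graph. Menger's theorem then excludes this triangle pattern and every other fractional exponent outside the list $1/m$.

**Theorem 3 (Instance-wise lower bound).** *Suppose that $2\le m\le\infty$, or that $m=1$ and every optimal policy is noisy. There is a constant $C$, depending only on the instance, with the following property. Let $\delta\in(0,1/8]$, and let $\mathcal N$ be any neighborhood of $P$ among the kernels with the same support. For all sufficiently large $K$, every learner that is $\delta$-safe on $\mathcal N$ satisfies*
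$$\min_{k\le K}\mathcal R_k\ge C^{-1}\Big(\frac{\log(1/\delta)}K\Big)^{1/(2m)}$$
*with probability greater than $1/2$ under $P$.*

The learner may therefore know the support of $P$, and know $P$ itself to any fixed positive accuracy. The next result locates the hard instances.

**Proposition 1.** *(i) If $m\ge2$, then some deterministic stationary policy is optimal and has risk exactly $p$. (ii) If no transition leads from $U$ to $H$, then $m\le1$.*

By (i), a given MDP has only finitely many hard thresholds. Excluding these coincidences does not restore a uniform bound, because Theorem 1 covers an interval of parameters for each $K$. By (ii), the phenomenon requires the recoverable unsafe states of [1].

## 4 Phased Back-off $p$-Safe RL (PB-pSRL) Algorithm

The usual mixing with the baseline no longer gives cheap safe policies. The algorithm instead halves its back-off in successive phases, and explores using only policies that are certified safe and nearly optimal. Running one surviving policy for each state-action pair is a device from policy elimination [14].

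Let $\pi^e$ follow $\pi^s$, except that at each step it acts uniformly with probability $(p-p^s)/T$. Set
$$L=\log\frac{2d|\mathcal X|}\delta,\qquad J=\Big\lceil\tfrac13\log_2K\Big\rceil,$$
$$n_j=\Big\lceil\frac{3^{j-J}K}d\Big\rceil,\qquad\epsilon_j=32\,d^{3/2}|\mathcal X|T^2\,2^{J-j}\sqrt{L/K}.$$
In phase $j$, let $\overline S_\pi$ and $\overline V_\pi$ be the maxima of $S^Q_\pi$ and $V^Q_\pi$ over the current confidence set $\mathcal C_j$. Let $\underline\xi_\pi(z)$ be the minimum of $\xi^Q_\pi(z)$ over $\mathcal C_j$.

**Algorithm 1: PB-pSRL.** Start with $\mathcal C_0=\mathcal P$. For $j=0,\dots,J$, perform the following steps, and stop after $K$ episodes in total.

1. If $j=0$, or $\mathcal C_j=\emptyset$, or no policy has $\overline S_\pi\le p-2\epsilon_j$, set $\pi_{j,z}=\pi^e$ for all $z$ and go to step 3.
2. Compute
$$v_j=\min\{\overline V_\pi:\overline S_\pi\le p-2\epsilon_j\},\qquad\mathcal G_j=\{\pi:\overline S_\pi\le p,\ \overline V_\pi\le v_j+\epsilon_j\}.$$
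For each $z\in Z$, let $\pi_{j,z}$ maximize $\underline\xi_\pi(z)$ over $\mathcal G_j$.
3. For each $z\in Z$, run $\pi_{j,z}$ for $n_j$ episodes. Let $N_{j,z}$ be the number of these episodes that visit $z$. Let $\hat P_j(z,\cdot)$ be the empirical law of the state following their first visit to $z$.
4. Let $\mathcal C_{j+1}$ consist of the kernels $Q\in\mathcal C_j$ such that, for all $y$ and all $z$ with $N_{j,z}>0$,
$$|Q(z,y)-\hat P_j(z,y)|\le\sqrt{(J-j)L/N_{j,z}}.$$

All extrema are attained by compactness. Since $dn_J\ge K$, the phases cover all $K$ episodes.

**Theorem 4 (Safety and regret of PB-pSRL).** *Let $\delta\in(0,1/8]$. For every $K$, PB-pSRL is $\delta$-safe on $\mathcal P$. For each $P\in\mathcal P$ there is a constant $C$, independent of $K$ and $\delta$, such that for all sufficiently large $K$,*
$$R(K)\le CK\Big(\frac{\log(1/\delta)}K\Big)^{1/(2\max\{m,1\})}$$
*with probability at least $1-\delta$.*

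Theorems 3 and 4 combine into a classification, in which we measure regret by its median.

**Corollary 1 (Regret exponents).** *Fix $\delta\le1/8$. Suppose that $\mathcal P$ contains a neighborhood of $P$ among the kernels with the same support. If $m\le1$, then regret $O(\sqrt K)$ is attainable on $P$. Otherwise, the least regret on $P$ among learners that are $\delta$-safe on $\mathcal P$ is $\Theta(K^{1-1/(2m)})$.*

The neighborhood condition holds when the inequalities in Assumptions 1 and 2 are strict. It also holds for every corridor. Under this condition, no instance has optimal regret of order $K^{2/3}$.

## 5 Examples

*Every exponent occurs.* Take the corridor with $r_1=\dots=r_n=p$. By (1),
$$S_\pi=p\,(1-t_1\cdots t_n),$$
and $V_\pi=0$ exactly when all $t_i$ vanish. The optimal policies thus take the shortcut everywhere, and they are noisy. A policy is strictly safe exactly when all $t_i$ are positive. Hence $m=n$.

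For parameters $(p,1)$, strict safety requires $t_2>1-p$, so $m=\infty$. Theorems 3 and 4 give the following rates.

| Parameters | States | $m$ | Optimal regret |
|---|---|---|---|
| $(p)$ | $3$ | $1$ | $\Theta(K^{1/2})$ |
| $(p,p)$ | $5$ | $2$ | $\Theta(K^{3/4})$ |
| $(p,p,p)$ | $7$ | $3$ | $\Theta(K^{5/6})$ |
| $n$ copies of $p$ | $2n+1$ | $n$ | $\Theta(K^{1-1/(2n)})$ |
| $(p,1)$ | $5$ | $\infty$ | $\Theta(K)$ |

The optimal cost is $0$ in every row, so no history-dependent policy is a stronger comparator. The lower bounds also extend to time-dependent Markov policies. To see this, insert a cost-free living state into each careful move, so that each nonterminal state can be visited at only one time.

*The effect of memory.* A policy that remembers whether $U$ has been visited can back off cheaply. It is careful at $y_1$ with probability $s=\epsilon/p$, and afterwards it is careful exactly when no failure has occurred. Its risk is $p-\epsilon$ and its cost is $n\epsilon/p$.

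More generally, add the failure bit of [7] to any instance, and declare all flagged nonterminal states unsafe. Proposition 1(ii) and Theorem 4 then give regret $O(\sqrt K)$.

The same policy shows where the argument of [1] fails. There, the occupation measures before and after the first failure are added and normalized to produce a stationary policy. For parameters $(1/2,1)$ and $p=1/2$, this turns the policy above into $t_1=s$ and $t_2=2s/(1+s)$. The resulting risk is
$$\frac12+s\Big(\frac12-\frac{2s}{1+s}\Big)>\frac12\qquad\text{for }0<s<\frac13.$$
The conversion preserves the cost, but it turns a strictly safe policy into an unsafe one.

## 6 Conclusion and Future Works

When unsafe states are recoverable, safe learning with stationary policies has linear worst-case regret. On a fixed instance, the optimal regret is either $O(\sqrt K)$ or of exact order $K^{1-1/(2m)}$ with $m\in\{2,3,\dots,\infty\}$.

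The constants and the required size of $K$ in Theorems 3 and 4 depend on the instance. Theorem 1 shows that the upper bound cannot be made uniform. PB-pSRL solves nonconvex problems, and we make no claim about its running time. We have not classified rates below $\sqrt K$ or treated several simultaneous constraints.

## Appendix

The letter $C$ denotes positive constants that may depend on the instance and change from line to line. Besides standard probabilistic inequalities, we use two classical results.

- **Menger's theorem** [15, Ch. 9]. In a finite digraph, the maximum number of vertex-disjoint paths from one vertex set to another equals the minimum size of a vertex set meeting all such paths.
- **Semialgebraic choice and monotonicity** [16, Chs. 3 and 6]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic real function on $(0,a)$ is monotone on some interval $(0,a')$.

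### A path expansion

The expansion below uses the resolvent identity of Markov chain perturbation theory [17].

Fix $\sigma\in\Pi$. For small $u\in\mathbb R^Z_{\ge0}$, define
$$\sigma_u(a|x)=\Big(1-\sum_{a'}u_{x,a'}\Big)\sigma(a|x)+u_{x,a}.$$
Every $\pi$ near $\sigma$ has this form. Indeed, take $u_{x,a}=\pi(a|x)-\lambda_x\sigma(a|x)$, where $\lambda_x$ is the minimum of $\pi(a|x)/\sigma(a|x)$ over the support of $\sigma(\cdot|x)$. This $u$ tends to $0$ as $\pi\to\sigma$, and it vanishes at states where $\pi$ and $\sigma$ agree. For $I\subseteq Z$, write $u^I=\prod_{z\in I}u_z$, and let $\mathbf 1_I$ be the indicator vector of $I$.

We treat cost and risk together. For $F=V$, let $Y=H\cup U$ and $c_F=c$. For $F=S$, let $Y=H$ and $c_F(z)=\sum_{y\in U}P(z,y)$. In both cases, $F$ is the expected sum of $c_F$ until the process leaves $Y$.

Let $P_\pi$ be the transition matrix restricted to $Y$, and let $G_\pi=(\mathrm{Id}-P_\pi)^{-1}$. For $z=(x,a)$ and $z'=(x',a')$ in $Y\times\mathcal A$, put
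$$b(z)=G_\sigma(x_0,x),\qquad w(z,z')=\sum_{y\in Y}\big(P(z,y)-P_\sigma(x,y)\big)G_\sigma(y,x'),$$
$$A(z)=c_F(z)+\sum_{y\in Y}P(z,y)F_\sigma(y)-F_\sigma(x).$$
The advantage $A(x,\cdot)$ has mean zero under $\sigma(\cdot|x)$. Subtracting the Bellman equations of $\sigma_u$ and $\sigma$ therefore gives
$$F_{\sigma_u}-F_\sigma=\sum_{z=(x,a)}G_{\sigma_u}(x_0,x)\,u_zA(z).\tag{2}$$
Iterating $G_{\sigma_u}=G_\sigma+G_{\sigma_u}(P_{\sigma_u}-P_\sigma)G_\sigma$ yields, for small $u$, the absolutely convergent series
$$F_{\sigma_u}-F_\sigma=\sum_{k\ge1}\ \sum_{z_1,\dots,z_k}b(z_1)\,w(z_1,z_2)\cdots w(z_{k-1},z_k)\,A(z_k)\,u_{z_1}\cdots u_{z_k}.\tag{3}$$

Call $(z_1,\dots,z_k)$ an *$F$-walk* if its coefficient in (3) is nonzero. The $F$-walks are exactly the walks from $\{b\ne0\}$ to $\{A\ne0\}$ in the digraph with arcs $\{w\ne0\}$. Let $\mathcal M_F$ be the family of inclusion-minimal vertex sets of $F$-walks.

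**Lemma 1.** *The pairs in any $I\in\mathcal M_F$ have distinct states. There are nonzero constants $\phi_F(I)$ such that, as $u\to0$,*
$$F_{\sigma_u}-F_\sigma=\sum_{I\in\mathcal M_F}\big(\phi_F(I)+O(\|u\|_\infty)\big)\,u^I.\tag{4}$$

**Proof.** Fix $I\in\mathcal M_F$ and take a shortest $F$-walk $z_1,\dots,z_k$ inside $I$. It lists each element of $I$ exactly once. Since it is shortest, $b(z_i)=0$ for $i>1$, and $w(z_i,z_j)=0$ for $j>i+1$.

Both $b(z')$ and $w(z,z')$ depend on $z'$ only through its state. If $z_i$ and $z_j$ shared a state with $i<j$, we could therefore delete $z_i,\dots,z_{j-1}$. This proves the first claim.

An $F$-walk that lists each element of $I$ once must start at $z_1$. After $z_1,\dots,z_i$, its only available unused successor is $z_{i+1}$. Hence exactly one nonzero term of (3) has the monomial $u^I$, and no cancellation occurs. Let $\phi_F(I)$ be its coefficient.

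Assign each remaining $F$-walk to a member $I$ of $\mathcal M_F$ that it contains. Its length $k$ exceeds $|I|$. There are at most $d^k$ walks of length $k$, and each one assigned to $I$ contributes at most $C^k\|u\|_\infty^{k-|I|}u^I$ in absolute value. Summing over $k>|I|$ gives (4). ∎

Call $I\in\mathcal M_F$ *negative* if $\phi_F(I)<0$.

### Clearing denominators

We use Cramer's rule in the manner of [18]. Define
$$f(\pi)=\det(\mathrm{Id}-P_\pi|_H)\,(S_\pi-p),\qquad g(\pi)=\det(\mathrm{Id}-P_\pi|_{H\cup U})\,(V_\pi-V^*(p)).$$
Both determinants are positive, because the restricted matrices have spectral radius less than one. By compactness, they lie between two positive constants.

Row $x$ of each matrix in Cramer's formula is affine in $\pi(\cdot|x)$ and depends on no other part of $\pi$. Hence $f$ and $g$ are affine along any segment on which the policy changes at a single state.

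**Lemma 2.** *If $m\ge1$, then $\omega(\epsilon)\ge\epsilon/C$.*

**Proof.** Choose $\eta>0$ so that $\{f\le-\eta\}$ is nonempty and no deterministic policy has $-\eta<f<0$. Since $m\ge1$, we have $g>0$ wherever $f<0$. Therefore
$$\lambda=\eta^{-1}\min\{g(\pi):f(\pi)\le-\eta\}>0.$$

We claim that $h=g+\lambda f$ is nonnegative on the compact set $\{-\eta\le f\le0\}$. This holds where $f=0$ or $f=-\eta$. Suppose the minimum is negative, and take a minimizer of largest Euclidean norm. It has $-\eta<f<0$, so it is not deterministic. It is therefore the midpoint of a short segment in the set along which only one state changes. On that segment $h$ is affine and minimal at the midpoint, so it is constant. One endpoint is then a minimizer of larger norm, which is a contradiction.

Thus $g\ge\lambda\min\{\eta,|f|\}$ whenever $f\le0$. The bounds on the determinants give the result. ∎

***Proof of Theorem 2:*** The case $m=0$ is immediate. If $m=\infty$, the closure of the set of strictly safe policies is a compact set of safe policies disjoint from $\Pi^*$. Hence $C^{-1}\le\omega\le2T$.

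Let $1\le m<\infty$. Since $\omega$ is monotone and bounded, it suffices to consider small $\epsilon$.

*Upper bound.* Take $\sigma$ and $W$ from Definition 2, with $|W|=m$. There are arbitrarily small $u$, supported on $W\times\mathcal A$, with $S_{\sigma_u}<p=S_\sigma$. By (4), some negative $I\in\mathcal M_S$ lies in $W\times\mathcal A$. Its states are distinct, so $|I|\le m$. For $u=t\mathbf 1_I$ with $t$ small,
$$S_{\sigma_u}\le p-t^m/C,\qquad V_{\sigma_u}\le V^*(p)+Ct.$$
Taking $t=(C\epsilon)^{1/m}$ proves the upper bound.

*Lower bound.* Lemma 2 covers $m=1$. Let $m\ge2$ and fix any $\sigma\in\Pi^*$. In Steps 1 to 3, constants may depend on $\sigma$.

*Step 1: every negative $I\in\mathcal M_S$ contains $m$ pairwise disjoint members of $\mathcal M_V$.* Let $\Gamma\subseteq I$ meet every $V$-walk contained in $I$. Fix a small $\eta>0$ and put $u=\eta\mathbf 1_{I\setminus\Gamma}$.

The set $I\setminus\Gamma$ contains no $V$-walk, so $V_{\sigma_u}=V^*(p)$. The only member of $\mathcal M_S$ inside $I$ is $I$ itself, so (4) gives $S_{\sigma_u}\le p$. Thus $\sigma_u\in\Pi^*$.

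For $0<t\le\eta$, formula (4) also shows that $\sigma_{u+t\mathbf 1_\Gamma}$ is strictly safe. These policies converge to $\sigma_u$ as $t\to0$, and they differ from it only at the states of $\Gamma$. By Definition 2, $|\Gamma|\ge m$.

Menger's theorem, applied to the digraph for $V$ restricted to $I$, now gives $m$ vertex-disjoint $V$-walks inside $I$. Each contains a member of $\mathcal M_V$.

*Step 2: every negative $I\in\mathcal M_V$ contains a member of $\mathcal M_S$.* Otherwise, for small $t>0$, the policy $\sigma_{t\mathbf 1_I}$ would have risk $p$ and cost below $V^*(p)$.

*Step 3: a local estimate.* Let $u$ be so small that every coefficient in (4) is within a factor of two of its limit. Suppose that $S_{\sigma_u}\le p-\epsilon$. Let $\nu>0$ be the largest value of $u^I$ over negative $I\in\mathcal M_S$. Formula (4) for $S$ gives
$$\epsilon\le C\nu,\qquad u^I\le C\nu\quad\text{for all }I\in\mathcal M_S.$$
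By Step 2, $u^I\le C\nu$ also holds for every negative $I\in\mathcal M_V$.

Apply Step 1 to a set attaining $\nu$. Its disjoint subsets $I_1,\dots,I_m\in\mathcal M_V$ satisfy $\prod_iu^{I_i}\ge\nu$, so some $u^{I_i}\ge\nu^{1/m}$. Since $m\ge2$ and $\nu\le\|u\|_\infty$, this exceeds $C\nu$ when $u$ is small. That $I_i$ is therefore not negative. For $u$ small enough, formula (4) for $V$ gives
$$V_{\sigma_u}-V^*(p)\ge C^{-1}\nu^{1/m}-C\nu\ge(2C)^{-1}(\epsilon/C)^{1/m}.$$

*Step 4: compactness.* Step 3 holds on an open neighborhood of each optimal policy, and finitely many of these neighborhoods cover $\Pi^*$. The safe policies outside their union form a compact set on which $V_\pi-V^*(p)$ is bounded away from zero. Hence $\omega(\epsilon)\ge C^{-1}\epsilon^{1/m}$. ∎

***Proof of Proposition 1:*** (i) Take $\sigma\in\Pi^*$ of largest Euclidean norm. Its risk is $p$. If it is not deterministic, it is the midpoint of a segment along which only one state changes.

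The affine function $f$ vanishes at $\sigma$. It must vanish on the whole segment, since otherwise $m\le1$. Then $g$ is affine and nonnegative on the segment and zero at the midpoint, so it vanishes too. One endpoint is an optimal policy of larger norm, which is a contradiction.

(ii) Here $\gamma_\pi=\xi_\pi$ on $H\times\mathcal A$, so both risk and cost are linear in $\xi_\pi$. The set $\{\xi_\pi:\pi\in\Pi\}$ is convex [2]. Mixing an optimal occupation measure with that of $\pi^s$ gives $\omega(\epsilon)\le2T\epsilon/(p-p^s)$. Theorem 2 then forces $m\le1$. ∎

### The statistical bounds

For two transient kernels $P$ and $Q$, subtracting Bellman equations gives
$$\begin{aligned}V^Q_\pi-V_\pi&=\sum_z\xi_\pi(z)\,\big\langle(Q-P)(z,\cdot),V^Q_\pi(\cdot)\big\rangle,\\ S^Q_\pi-S_\pi&=\sum_z\gamma_\pi(z)\,\big\langle(Q-P)(z,\cdot),S^Q_\pi(\cdot)\big\rangle.\end{aligned}\tag{5}$$

**Lemma 3.** *If $m\ge2$, then every optimal policy is noisy.*

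**Proof.** Let $\sigma\in\Pi^*$ and take $F=S$. If $b(z)A(z)<0$ for some $z$, then (3) shows that $\sigma_{t\mathbf 1_{\{z\}}}$ is strictly safe for small $t>0$, so $m\le1$. Hence $A(x,\cdot)\ge0$ at each living state that $\sigma$ can reach before $\tau_{U\cup E}$. The advantage has mean zero, so $A(z)=0$ whenever $\gamma_\sigma(z)>0$.

If $\sigma$ were not noisy, then $S_\sigma(X_t)$ would be almost surely constant up to and including time $\tau_{U\cup E}$. This is impossible, because it starts at $p$ and ends in $\{0,1\}$. ∎

***Proof of Theorem 3:*** Different optimal policies may be made unsafe by different perturbations of $P$, so we perturb in a random direction.

Let $\mathcal L$ be the Euclidean space of arrays $D(z,y)$ that vanish off the support of $P$ and have zero row sums. By (5), uniformly in $\pi\in\Pi$ and unit vectors $D\in\mathcal L$,
$$S^{P+\theta D}_\pi=S_\pi+\theta\,\ell_\pi(D)+O(\theta^2),\qquad\ell_\pi(D)=\sum_z\gamma_\pi(z)\langle D(z,\cdot),S_\pi(\cdot)\rangle.$$
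The functional $\ell_\pi$ is nonzero exactly when $\pi$ is noisy. By the hypothesis, Lemma 3 and compactness, its norm is bounded away from zero on an open set $\mathcal O\supseteq\Pi^*$.

Draw $D$ uniformly from the unit sphere of $\mathcal L$. By symmetry, there is $\lambda>0$ such that $\mathbb P[\ell_\pi(D)\ge2\lambda]\ge4/9$ for every $\pi\in\mathcal O$. For small $\theta>0$, each fixed policy in
$$\mathcal B=\{\pi\in\mathcal O:S_\pi>p-\lambda\theta\}$$
is therefore unsafe for $P+\theta D$ with probability at least $4/9$. For small $\theta$, all these kernels also belong to $\mathcal N$.

Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws of $D$ and the interaction when the true kernel is $P$ and $P+\theta D$, respectively. Let $\mathcal F$ be the event that some $\pi_k$ is unsafe for $P+\theta D$. Safety gives $\mathbb P_1[\mathcal F]\le\delta$.

Suppose that, under $P$, the learner enters $\mathcal B$ with probability at least $3/8$. Under $\mathbb P_0$, the direction $D$ is independent of the interaction. Hence $\mathbb P_0[\mathcal F]\ge\frac38\cdot\frac49=\frac16$.

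Let $P_{\min}$ be the smallest positive entry of $P$, and let $\theta\le P_{\min}/2$. Bounding relative entropy by the chi-square divergence, each transition contributes at most $2\theta^2/P_{\min}$. Under $P$, the expected number of transitions is at most $KT$. The chain rule and data processing, as in [19], give
$$\mathrm{kl}(1/6,\delta)\le\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le2KT\theta^2/P_{\min},\tag{6}$$
where $\mathrm{kl}$ is the binary relative entropy.

The ratio $\mathrm{kl}(1/6,\delta)/\log(1/\delta)$ is continuous and positive on $(0,1/8]$, and it tends to $1/6$ as $\delta\to0$. It is thus at least some absolute constant $c_0>0$. Choose
$$\theta^2=\frac{c_0P_{\min}\log(1/\delta)}{4KT}.$$
For large $K$, this $\theta$ meets all the smallness requirements and contradicts (6).

Consequently, with probability greater than $1-\frac38-\delta\ge\frac12$ under $P$, all deployed policies are safe and lie outside $\mathcal B$. A safe policy outside $\mathcal O$ has regret at least a positive constant, by compactness. A policy in $\mathcal O\setminus\mathcal B$ has regret at least $\omega(\lambda\theta)$. Theorem 2 completes the proof. ∎

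***Proof of Theorem 4:***

*Safety.* Apply (2) with $F=S$, $\sigma=\pi^s$ and $u_z=(p-p^s)/(T|\mathcal A|)$. Since $A\le1$, this gives $S_{\pi^e}\le p$.

Condition on the history before block $(j,z)$ and on which episodes of that block visit $z$. The recorded successors are then independent with law $P(z,\cdot)$. By Hoeffding's inequality, the event $\mathcal E_1$ that $P$ belongs to every confidence set used fails with probability at most
$$\sum_{i\ge1}2d|\mathcal X|e^{-2iL}\le\delta/2.$$
On $\mathcal E_1$, every deployed policy is safe.

*Visit counts.* From now on, $P$ and $\delta$ are fixed and $K$ is large. The definitions give
$$\epsilon_0=\Theta(K^{-1/6}),\qquad K^{0.47}\le n_0\le K^{0.48},\qquad n_j\epsilon_j\ge K^{0.3}.$$
Phases $0,\dots,J-1$ use at most $K/2+dJ<K$ episodes, so they are completed.

Given that $z$ is visited, its expected number of visits is at most $1+T\le2T$. An episode of $\pi$ therefore visits $z$ with probability at least $\xi_\pi(z)/(2T)$. Let $\mathcal E_2$ be the event that, for all $j<J$ and $z\in Z$,
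$$\xi_{\pi_{j,z}}(z)\ge\epsilon_j\quad\Longrightarrow\quad N_{j,z}\ge\frac{n_j\,\xi_{\pi_{j,z}}(z)}{4T}.$$
By the Chernoff bound, $\mathcal E_2$ fails with probability at most $dJ\exp(-K^{0.3}/(16T))\le\delta/2$. We work on $\mathcal E_1\cap\mathcal E_2$.

*A curve of optimal policies.* By semialgebraic choice, there is a semialgebraic curve $\epsilon\mapsto\pi[\epsilon]$ such that $\pi[\epsilon]$ attains $V^*(p-\epsilon)$. Each function $\epsilon\mapsto\xi_{\pi[\epsilon]}(z)$ is bounded, nonnegative and monotone near $0$. It is either nondecreasing there or has a positive limit at $0$. Hence, for some $\bar\epsilon>0$,
$$\xi_{\pi[\epsilon']}(z)\le2\,\xi_{\pi[\epsilon]}(z)\qquad\text{for all }z\text{ and }0<\epsilon'\le\epsilon\le\bar\epsilon.\tag{7}$$
For large $K$ we have $3\epsilon_1\le\bar\epsilon$.

*The invariant.* Put
$$\rho_j(z)=\max_{Q\in\mathcal C_j}\|(Q-P)(z,\cdot)\|_1,\qquad\mathrm{err}_j(\pi)=T\sum_z\xi_\pi(z)\rho_j(z).$$
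By (5), replacing $P$ by any $Q\in\mathcal C_j$ changes each of $S_\pi$, $V_\pi$ and $\xi_\pi(z)$ by at most $\mathrm{err}_j(\pi)$. For $\xi_\pi(z)$, use the indicator of $z$ as the cost. We prove by induction on $j\ge1$ that
$$\mathrm{err}_j(\pi[\epsilon])\le\epsilon_j\qquad\text{for all }0<\epsilon\le3\epsilon_j.\tag{8}$$

*Base case.* Call $z$ reachable if $\xi_{\pi^e}(z)>0$. Since $\pi^e$ has full support, no policy visits any other pair. For reachable $z$ and large $K$, the event $\mathcal E_2$ gives
$$\rho_1(z)\le C\sqrt{JL/n_0}=o(K^{-1/5}).$$
Since $\epsilon_1=\Theta(K^{-1/6})$, this proves (8) for $j=1$. The confidence sets are nested, so we also have $\rho_j(z)\le1/(8Td)$ for all $j\ge1$ and all reachable $z$.

*Consequences of (8).* The policy $\pi[3\epsilon_j]$ has $\overline S\le p-2\epsilon_j$. Hence step 2 of the algorithm is executed, and
$$V^*(p-2\epsilon_j)\le v_j\le V^*(p-3\epsilon_j)+\epsilon_j.$$
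The left inequality and (8) show that $\pi[2\epsilon_j]\in\mathcal G_j$. The right inequality shows that every episode of phase $j$ has regret at most
$$\omega(3\epsilon_j)+2\epsilon_j.\tag{9}$$

*Inductive step.* Assume (8) for some $j<J$, and put $i=J-j$. Fix $\epsilon\le3\epsilon_{j+1}$ and a reachable $z$. Write $\zeta=\xi_{\pi[2\epsilon_j]}(z)\le T$. Since $\epsilon\le2\epsilon_j$, inequality (7) bounds the contribution of $z$ to $\mathrm{err}_{j+1}(\pi[\epsilon])$ by $2T\zeta\rho_{j+1}(z)$.

If $\zeta<2\epsilon_j$, this contribution is at most $4T\epsilon_j/(8Td)=\epsilon_{j+1}/d$.

If $\zeta\ge2\epsilon_j$, the choice of $\pi_{j,z}$ gives
$$\xi_{\pi_{j,z}}(z)\ge\underline\xi_{\pi[2\epsilon_j]}(z)\ge\zeta-\epsilon_j\ge\zeta/2\ge\epsilon_j.$$
Thus $N_{j,z}\ge n_j\zeta/(8T)$. Using $n_j\ge3^{-i}K/d$ and $i3^i\le2\cdot4^i$, the contribution is at most
$$2T\zeta\cdot2|\mathcal X|\sqrt{\frac{8TiL}{n_j\zeta}}\le16\,T^2|\mathcal X|\,2^i\sqrt{\frac{dL}K}=\frac{\epsilon_{j+1}}d.$$
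Summing over $z$ proves (8) for $j+1$.

*Regret.* Put $\alpha=1/\max\{m,1\}\in[0,1]$. By Theorem 2, the quantity (9) is at most $C\epsilon_j^\alpha\le C2^{J-j}\epsilon_J^\alpha$. Phase $j$ has at most $2\cdot3^{j-J}K$ episodes, and each episode of phase $0$ has regret at most $2T$. Therefore
$$R(K)\le2Tdn_0+CK\epsilon_J^\alpha\sum_{i\ge0}(2/3)^i\le CK\Big(\frac{\log(1/\delta)}K\Big)^{\alpha/2},$$
where we used $n_0\le K^{0.48}$ and $L\le C\log(1/\delta)$. ∎
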